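# Normalized Flat Minima Generalize at Every Width: Scale-Invariant Bounds for Deterministic ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized sharpness measures flatness independently of how a ReLU network is scaled. Its known generalization bounds, however, concern a randomized network and grow with the size of the architecture. We show that scale-invariant flatness on the training set, by itself, controls the test error of the deterministic network. Call a network $\rho$-flat if it keeps classifying its training set correctly under example-dependent relative perturbations of root mean square $\rho$ per weight. Normalized sharpness is the first-order version of this condition. For depth $L$ and input dimension $d$, we prove that $\mathrm{poly}(d,(L/\rho)^L)$ examples suffice for all $\rho$-flat networks to generalize, whatever their widths and weights. The exponent must be linear in depth: using error-correcting codes, we construct $\rho$-flat networks that memorize $\rho^{-\Omega(L)}$ labels. We also show that the guarantee fails at depth four if the perturbations are required to be bounded.

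## 1. Introduction

The flat minima hypothesis says that a network generalizes if its training loss is insensitive to changes in its weights (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017). Dinh et al. (2017) observed that rescaling a ReLU network can change its sharpness arbitrarily without changing its predictions. The hypothesis therefore needs a scale-invariant formulation.

Tsuzuku et al. (2020) gave one, called normalized sharpness, and related it to generalization through PAC-Bayesian analysis. Their bounds hold for stochastic networks, and they leave deterministic networks open. The bounds also pay for every scale that is fitted to the data, which adds a term proportional to the number of parameters or of nodes. This leaves the basic question unanswered: *must a deterministic network generalize if it is flat in a scale-invariant sense, however wide it is?*

We answer this question for the finite-radius form of normalized sharpness. Our contributions are as follows.

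- We bound the test error by a scale-invariant perturbed training error plus a term that does not depend on the width, the weights, or the scale of the inputs.
- We show that the sample complexity must be polynomially large in $d$ and $\rho^{-L}$. For small $\rho$, this determines its logarithm up to a constant factor.
- We show that rare large perturbations are essential. Stability under bounded relative perturbations gives no such guarantee.

We first define the perturbed training error and relate it to normalized sharpness (Sec. 3). Duality converts it into one scale per parameter (Sec. 4). We then use the rescaling symmetry to control all but a bounded number of neurons (Sec. 5), which gives the main bound (Sec. 6). Secs. 7 and 8 contain the lower bounds, and Sec. 9 compares our bound with existing ones. Proofs are in Appendix B.

**Remark:** The results use no Taylor approximation. They settle a question of principle, and our constants are far too large for numerical certificates. Weight sharing and normalization layers are not covered.

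## 2. Related work

Several invariant notions of flatness have been proposed. Adaptive sharpness perturbs each weight in proportion to its magnitude (Kwon et al., 2021), but its empirical relation to generalization is weak (Andriushchenko et al., 2023). Rouchouse et al. (2025) make PAC-Bayesian bounds invariant by optimizing over rescalings or passing to a lifted space. For Hessian-based flatness, Wen et al. (2023) exhibit flattest interpolants that do not generalize, while positive results rely on special architectures and data (e.g., Vardhan et al., 2026).

Among bounds for deterministic networks, Nagarajan & Kolter (2019) derandomize PAC-Bayesian bounds at a cost involving inverse pre-activations, and Lemire Paquin et al. (2026) use smoothness. The closest result to ours is the all-layer margin bound of Wei & Ma (2020). We borrow their idea of absorbing approximation errors into an example-dependent perturbation. Their bound also needs covering numbers for the layers, which are supplied by weight norms. Width-independent bounds are known when such norms are restricted (Neyshabur et al., 2015; Golowich et al., 2018; arXiv:2612.08890).

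Our proofs use several known tools. The duality is of the kind used in distributionally robust optimization (Blanchet & Murthy, 2019). The sampling step is Maurey's method, applied to deep networks by Barron & Klusowski (2019), and we make it uniform by a dual VC argument as in Moran & Yehudayoff (2016). The depth lower bound uses the error-reduction codes of Spielman (1996). Gál & Szegedy (1995) studied circuits that tolerate adversarial faults in every layer and linked them to probabilistically checkable proofs. The main new ingredient is the potential of Sec. 5, which bounds sampling errors from above and the power of perturbations from below.

## 3. Flat minima at a finite relative radius

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 3.1. Networks and the perturbed training error

A *network of depth $L$* is a finite directed graph with $d$ input nodes in layer $0$ and neurons in layers $1,\dots,L$. Every edge leads to a higher layer, so skip connections are allowed. Biases are edges from a constant input, which is counted in $d$. A neuron $u$ computes

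$$a_u=\sum_v\theta_{uv}h_v,\qquad h_u=\phi_u(a_u),\qquad \phi_u(t)=\max(t,\nu_ut),\quad \nu_u\in[0,1].$$

This includes ReLU, leaky ReLU and linear units. Layer $L$ consists of one neuron $o$, and $f_\theta(x)=a_o$. An example $(x,y)\in\mathbb R^d\times\{\pm1\}$ is misclassified if $yf_\theta(x)\le0$. We write $\mathcal L_{\mathcal D}(\theta)$ for the error under a distribution $\mathcal D$, and $\mathcal S$ for a sample of $m$ independent examples from $\mathcal D$.

**Definition 3.1.** Let $(x,y)$ be uniform on $\mathcal S$. A *$\rho$-perturbation* is a random vector $\varepsilon$, jointly distributed with $(x,y)$, such that $\mathbb E\,\varepsilon_e^2\le\rho^2$ for every edge $e$. The *$\rho$-flat loss* is

$$\mathcal L^\rho_{\mathcal S}(\theta)=\sup_{\varepsilon}\ \Pr\left[\,y\,f_{\theta\odot(1+\varepsilon)}(x)\le0\,\right],\tag{1}$$

where the supremum is over $\rho$-perturbations.

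The flat loss decreases to the training error as $\rho\to0$. It is invariant under node-wise rescaling, because rescaling commutes with multiplication by $1+\varepsilon$.

### 3.2. Connection to normalized sharpness

Linearize $f_\theta$ in its weights. The Cauchy–Schwarz inequality gives

$$\sup_\varepsilon\ \mathbb E\Big|\sum_e\theta_e\varepsilon_e\,\partial_ef_\theta(x)\Big|=\rho\sum_e|\theta_e|\sqrt{\mathbb E\,(\partial_ef_\theta(x))^2},\tag{2}$$

with equality when $\varepsilon_e$ is proportional to $\theta_e\partial_ef_\theta(x)$. At a smooth interpolating minimum of the halved squared loss, $\mathbb E(\partial_ef_\theta)^2$ is a diagonal entry of the Hessian. The sum in (2) is then exactly the parameter-wise normalized sharpness $\mathrm{NS}_1$ of Tsuzuku et al. (2020, Eq. (19)).

A finite radius is needed. Neurons that are strictly inactive on $\mathcal S$ contribute nothing to (2), yet enough of them can reverse the predictions away from $\mathcal S$.

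## 4. Flatness and parameter-wise normalization

Given positive numbers $\lambda_e$, define the *cost* of a vector $\varepsilon$ as $\sum_e\lambda_e\varepsilon_e^2$. An example is *$\lambda$-unstable* if $\theta\odot(1+\varepsilon)$ misclassifies it for some $\varepsilon$ of cost at most $1$.

**Proposition 4.1.** *For every network, every sample, and $\alpha,\rho\in(0,1]$, there is a positive vector $\lambda$ with $\sum_e\lambda_e\le3/(\alpha\rho^2)$ such that the fraction of $\lambda$-unstable training examples is at most $(1+\alpha)\mathcal L^\rho_{\mathcal S}(\theta)$.*

Delete all edges of weight zero and all isolated hidden neurons. Put

$$\sigma_e=|\theta_e|/\sqrt{\lambda_e},$$

and $\sigma_{uv}=0$ when there is no edge from $v$ to $u$. Changing each $\theta_e$ to $\theta_e+\sigma_e\zeta_e$ has cost $\|\zeta\|_2^2$, and $\sum_e\lambda_e=\sum_e\theta_e^2/\sigma_e^2$.

The last sum is twice the KL term for Gaussian priors and posteriors with variances $\sigma_e^2$. But $\sigma$ depends on the data and has one coordinate per parameter. This is the obstacle met by Tsuzuku et al. (2020), and we must avoid a union bound over $\sigma$.

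## 5. Rescaling as a tool

Fix a network and a positive vector $\lambda$ with $\sum_e\lambda_e\le\Lambda$, where $\Lambda\ge1$ is an integer. The *mass* $\lambda_u$ of a neuron is the sum of $\lambda_e$ over its incoming and outgoing edges, so $\sum_u\lambda_u\le2\Lambda$. Set

$$b=256L\Lambda,\qquad \kappa=b^{-L},\qquad s=d+b^L.$$

The *hubs* are the output neuron and, in each layer $l<L$, the neurons of mass greater than

$$\tau_l=\frac1{100L\,b^{L-l-1}}.$$

All other neurons are *weak*. Inputs and hubs are *sources*. Layer $l<L$ contains at most $200L\Lambda b^{L-l-1}$ hubs. Hence there are at most $b^{L-1}$ hubs and at most $s$ sources.

Let $z$ assign an arbitrary real value to each source, and put $h_i(z)=z_i$ for sources $i$. Evaluating layer by layer defines $a_u(z)=\sum_v\theta_{uv}h_v(z)$ for every neuron, and $h_u(z)=\phi_u(a_u(z))$ for every weak neuron. Define the *potential* recursively by

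$$P_u(z)=\sum_{i\text{ source}}\sigma_{ui}^2z_i^2+\sum_{v\text{ weak}}\sigma_{uv}^2\lambda_vP_v(z)+\kappa\max_{v\text{ weak}}\sigma_{uv}^2P_v(z),\tag{3}$$

where $i$ and $v$ range over the parents of $u$ and an empty maximum is zero.

Weak neurons are the difficulty. Together they can have a large effect, and one that is silent on $\mathcal S$ can dominate on a test input. However, a perturbation can cheaply enlarge the activation of a weak neuron and shrink its outgoing weights, so that nothing downstream changes. Small further changes to those outgoing weights then have a large effect. The next proposition says that this moves all hubs independently, each on the scale of its potential.

**Proposition 5.1.** *Let $x$ be an input, let $t_w$ be a real number for each hub $w$, and put $z=(x,(\phi_w(t_w))_w)$. Suppose that*

$$|t_w-a_w(z)|\le\kappa\sqrt{P_w(z)}\quad\text{for every hub }w.$$

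*Then some perturbation of cost at most $1$ gives every hub $w$ the pre-activation $t_w$ on input $x$.*

The same potential controls the error made by sampling weak neurons.

**Proposition 5.2.** *Let $T>0$. Keep each weak neuron $v$ independently with probability $p_v=\min(1,T\lambda_v)$. Divide its outgoing weights by $p_v$ if it is kept, and set them to zero otherwise. For every $z$ and every neuron $u$ in layer $l$, the resulting pre-activation $\tilde a_u(z)$ satisfies*

$$\mathbb E\,|\tilde a_u(z)-a_u(z)|\le l\sqrt{\frac{\lambda_uP_u(z)}{\kappa T}}.$$

Thus whatever a large enough sample of neurons misses, a cheap perturbation can supply.

## 6. A width-independent bound

Combining the two propositions gives a structural statement that does not involve any data.

**Proposition 6.1.** *For all positive integers $d,L,\Lambda$, there is a family $\mathcal C$ of subsets of $\mathbb R^d\times\{\pm1\}$, of VC dimension at most $(d\,(2L\Lambda)^L)^C$, with the following property. For every network of depth $L$ and every positive $\lambda$ with $\sum_e\lambda_e\le\Lambda$, some $E\in\mathcal C$ satisfies*

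$$\{\text{misclassified examples}\}\subseteq E\subseteq\{\lambda\text{-unstable examples}\}.$$

Our main result follows.

**Theorem 6.1.** *Fix $d,L$ and $\alpha,\rho,\delta\in(0,1]$, and let*

$$V=\Big(d\,\big(2L/(\alpha\rho)\big)^L\Big)^C.$$

*For every distribution $\mathcal D$, with probability at least $1-\delta$ over $\mathcal S$, all networks of depth $L$, of all widths and with all real weights, simultaneously satisfy*

$$\mathcal L_{\mathcal D}(\theta)\le(1+\alpha)\,\mathcal L^\rho_{\mathcal S}(\theta)+\frac{V\ln(2m)+C\ln(1/\delta)}{\alpha m}.\tag{4}$$

The network enters the right-hand side only through its flat training loss. For fixed $d$, $L$, $\alpha$ and $\delta$, the last term tends to zero even with $\rho=m^{-c/L}$. Flatness at a vanishing radius is therefore enough, uniformly in the width.

## 7. Dependence on depth and input dimension

The first-order formula (2) suggests that about $\rho^{-2}$ examples should suffice at every depth. This is false. A deep network can store labels in an error-correcting code and repair the effect of perturbations while it retrieves them.

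**Theorem 7.1.** *Let $L\ge13$ and $0<\rho\le c/L^2$. There are $d\le1/\rho$ and a set $X\subseteq\{0,1\}^d$ with $|X|\ge\rho^{-cL}$ such that every labeling of $X$ is realized by a ReLU network of depth at most $L$ with*

$$\mathcal L^\rho_{\mathcal S}(\theta)\le\sqrt\rho$$

*for every sample $\mathcal S$ of points of $X$ carrying these labels. The network has no skip connections other than biases.*

Let $\mathcal D$ be uniform on $X$ with label $+1$, and let $m\le|X|/2$. The network that labels all unseen points $-1$ has flat loss at most $\sqrt\rho$ and test error at least $1/2$.

The dependence on $d$ is also necessary. Let $x=(1,e_i)$ with $i$ uniform on $\{1,\dots,d-1\}$, and let $y=+1$. The classifier $1-2\sum_{i\text{ unseen}}x_i$ has flat loss at most $\rho^2$, because only its bias affects the training examples. Its test error is at least $1/2$ when $m\le(d-1)/2$.

Let $m^*$ be the least sample size beyond which, for every $\mathcal D$, the inequality $\mathcal L_{\mathcal D}\le2\mathcal L^\rho_{\mathcal S}+1/4$ holds for all depth-$L$ networks with probability at least $1/2$. For $L\ge13$, $\rho\le c/L^2$ and $d\ge1/\rho$, these results give

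$$\ln m^*=\Theta\big(\ln d+L\ln(1/\rho)\big).\tag{5}$$

## 8. Bounded perturbations are not enough

Definition 3.1 lets a weight change by a large factor, provided that this happens rarely. Let $\bar{\mathcal L}^\rho_{\mathcal S}$ be defined as in (1), with the additional restriction $|\varepsilon_e|\le1$. This still includes per-example $\ell_\infty$ adaptive sharpness, and the adversarial deletion of each weight on a $\rho^2$ fraction of the examples.

**Proposition 8.1.** *Let $x$ be uniform on $\{0,1\}^n$, with a constant coordinate appended, and let $y=+1$. For every sample of size $m$, there is a ReLU network of depth four with*

$$\bar{\mathcal L}^\rho_{\mathcal S}(\theta)\le C\rho^2\ \text{ for all }\rho>0,\qquad \mathcal L_{\mathcal D}(\theta)\ge1-me^{-n/8}.$$

The network predicts $-1$ when its lower layers supply a probabilistically checkable proof that the input is far from the training set. On a training input no valid proof exists, so the stability of those layers is irrelevant. The restriction thus raises the sample complexity from polynomial to exponential in the input dimension.

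## 9. Comparison with other generalization bounds

Tsuzuku et al. (2020) obtain an additive term proportional to width times depth, up to logarithms, for a stochastic network with node-wise scales. Bound (4) applies to the deterministic network, allows parameter-wise scales, and has no dependence on width or on the range of the weights. It uses a stronger notion of flatness, and it is exponential in depth, which Theorem 7.1 shows to be unavoidable for that notion.

Flatness in our sense follows from the usual norm and margin conditions at any width. Consider a layered ReLU network without biases, with $\|x\|_2\le1$ and $\Pi=\prod_l\|W_l\|_2$. Put $Y=\sum_l\|\Delta W_l\|_2/\|W_l\|_2$. A perturbation changes the output by at most $\Pi(e^Y-1)$ (cf. Neyshabur et al., 2018), so overturning a margin of $1$ requires $Y\ge1/(2\Pi)$. Since $\mathbb E\|\Delta W_l\|_F^2\le\rho^2\|W_l\|_F^2$, Markov's inequality gives

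$$\mathcal L^\rho_{\mathcal S}(\theta)\le\Pr_{\mathcal S}[yf_\theta(x)<1]+\Big(2\rho\,\Pi\sum_l\frac{\|W_l\|_F}{\|W_l\|_2}\Big)^2.$$

The converse fails. The network $\mathrm{ReLU}(1-M\,\mathrm{ReLU}(x))-1/2$ separates $0$ from $[2/M,1]$, and it still does so when its five weights change by $10\%$. Its flat loss is therefore at most $500\rho^2$ for every $M\ge2$. Yet every function with margin $1/2$ on these inputs has Lipschitz constant at least $M/2$.

## 10. Conclusion

At fixed depth and input dimension, scale-invariant flatness on the training set implies generalization for deterministic ReLU networks of every width. The homogeneity that makes unnormalized sharpness arbitrary is also what the proof relies on. Two qualifications are necessary: the sample complexity is exponential in depth, and the perturbations must include rare large ones. The exact constants in (5) and the extension to shared weights remain open.

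## References

Andriushchenko, M., Croce, F., Müller, M., Hein, M., and Flammarion, N. A modern look at the relationship between sharpness and generalization. *ICML*, 2023.

arXiv:2612.08890. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. 2026.

Barron, A. R. and Klusowski, J. M. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., and Vadhan, S. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 36(4), 2006.

Blanchet, J. and Murthy, K. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 44(2), 2019.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y. Sharp minima can generalize for deep nets. *ICML*, 2017.

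Dinur, I. and Reingold, O. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 36(4), 2006.

Gál, A. and Szegedy, M. Fault tolerant circuits and probabilistically checkable proofs. *Structure in Complexity Theory*, 1995.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018.

Hochreiter, S. and Schmidhuber, J. Flat minima. *Neural Computation*, 9(1), 1997.

Keskar, N. S., Mudigere, D., Nocedal, J., Smelyanskiy, M., and Tang, P. T. P. On large-batch training for deep learning: generalization gap and sharp minima. *ICLR*, 2017.

Kwon, J., Kim, J., Park, H., and Choi, I. K. ASAM: adaptive sharpness-aware minimization for scale-invariant learning of deep neural networks. *ICML*, 2021.

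Lemire Paquin, A., Chaib-Draa, B., and Giguère, P. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *J. ACM*, 63(3), 2016.

Nagarajan, V. and Kolter, J. Z. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. *ICLR*, 2019.

Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015.

Neyshabur, B., Bhojanapalli, S., and Srebro, N. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

Renegar, J. On the computational complexity and geometry of the first-order theory of the reals. *J. Symbolic Comput.*, 13(3), 1992.

Rouchouse, D., Gonon, A., Gribonval, R., and Guedj, B. Non-vacuous generalization bounds: can rescaling invariances help? arXiv:2509.26149, 2025.

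Spielman, D. A. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 42(6), 1996.

Tsuzuku, Y., Sato, I., and Sugiyama, M. Normalized flat minima: exploring scale invariant definition of flat minima for neural networks using PAC-Bayesian analysis. *ICML*, 2020.

Vardhan, H., Taheri, H., and Mazumdar, A. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.

Wei, C. and Ma, T. Improved sample complexities for deep networks and robust classification via an all-layer margin. *ICLR*, 2020.

Wen, K., Li, Z., and Ma, T. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

## A. Results used without proof

**Fact A.1** (Goldberg & Jerrum, 1995, using the quantifier elimination of Renegar, 1992). Consider the sets $\{\xi:\exists\zeta\ \Phi(\omega,\xi,\zeta)\}$, indexed by $\omega$. Suppose that the real vectors $\omega,\xi,\zeta$ have at most $M\ge2$ coordinates in total, and that $\Phi$ is a Boolean combination of sign conditions on at most $M$ polynomials of degree at most $M$. Then the family has VC dimension at most $M^C$.

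**Fact A.2** (Vapnik–Chervonenkis inequalities; see Boucheron et al., 2005, Secs. 3 and 5.1). Let such a family have VC dimension at most $V\ge1$, and let $\mu$ be a distribution.

(a) Some list of at most $CV$ points from the support of $\mu$ has empirical frequency within $1/4$ of $\mu(E)$ on every set $E$ of the family.

(b) Let $\alpha\in(0,1]$, and let $\mu_m$ be the empirical measure of $m$ independent draws. With probability at least $1-\delta$, every $E$ in the family satisfies

$$\mu(E)\le(1+\alpha)\mu_m(E)+C\,\frac{V\ln(2m)+\ln(1/\delta)}{\alpha m}.$$

**Fact A.3** (PCPs of proximity; Ben-Sasson et al., 2006; Dinur & Reingold, 2006). There is an absolute constant $Q$ with the following property. For every nonempty $B\subseteq\{0,1\}^n$, there are a proof length $N$ and a finite list of Boolean tests, each reading at most $Q$ coordinates of $(x,\pi)\in\{0,1\}^{n+N}$, such that:

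- every $x\in B$ has a proof $\pi^x$ that passes all tests;
- if $x$ has Hamming distance greater than $n/4$ from $B$, every $\pi$ passes at most half of the tests.

## B. Proofs

### B.1. Proposition 4.1

Put $\ell=\mathcal L^\rho_{\mathcal S}(\theta)$. Consider all random vectors $\varepsilon$ with finite second moments, jointly distributed with a uniform training example. The resulting pairs

$$(p,r)=\big(\Pr[\text{error}],\,(\mathbb E\varepsilon_e^2)_e\big)$$

form a convex set $K$, because joint laws can be mixed. By (1), $K$ is disjoint from the open convex set $\{p>\ell,\ r_e<\rho^2\text{ for all }e\}$. A separating hyperplane gives nonnegative numbers $\mu_0,\mu_e$, not all zero, such that

$$\mu_0p-\sum_e\mu_er_e\le\mu_0\ell-\rho^2\sum_e\mu_e\quad\text{on }K.\tag{6}$$

Taking $\varepsilon=0$ shows that $\mu_0>0$. Normalize $\mu_0=1$. The same choice then gives $\sum_e\mu_e\le\rho^{-2}$.

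Choose positive $\lambda_e\ge(1+\alpha)\mu_e/\alpha$ with $\sum_e\lambda_e\le3/(\alpha\rho^2)$. Let $g$ be the fraction of $\lambda$-unstable training examples. Apply to each of them a misclassifying perturbation of cost at most $1$, and leave the others unperturbed. Then $p\ge g$ and $\sum_e\mu_er_e\le g\alpha/(1+\alpha)$. Inequality (6) gives $g/(1+\alpha)\le\ell$. ∎

### B.2. Properties of the potential

Write $R_u=\sum_v\sigma_{uv}^2h_v(z)^2$. For every neuron,

$$a_u(z)^2\le\lambda_uR_u\le\lambda_uP_u(z).\tag{7}$$

The first inequality is Cauchy–Schwarz, since $|\theta_{uv}|=\sqrt{\lambda_{uv}}\,\sigma_{uv}$. The second follows by induction on the layer, because $h_v^2\le a_v^2\le\lambda_vP_v$ for weak $v$.

As a function of $(z_i^2)_i$, the potential is built from the coordinates by sums, nonnegative multiples and maxima. It is therefore monotone, positively homogeneous and subadditive. Let $e_i$ be the unit vector of source $i$, and put $Z_u(z)=\sum_iP_u(e_i)z_i^2$. Subadditivity gives $P_u\le Z_u$, and monotonicity bounds each term of $Z_u$ by $P_u$. Hence

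$$P_u(z)\le Z_u(z)\le sP_u(z).\tag{8}$$

### B.3. Proposition 5.1

All quantities are evaluated at the given $z$.

**Step 1: selecting a few weak neurons.** For each neuron with a weak parent, fix one parent that attains the maximum in (3). Process the layers $l=L-1,\dots,1$ in turn. Let $A$ be the set of hubs and selected neurons in layers above $l$.

By Carathéodory's theorem for cones, there are numbers $\mu_v\ge0$ on the weak neurons of layer $l$, at most $|A|+1$ of them nonzero, such that

$$\sum_v\mu_v=\sum_v\lambda_v,\qquad \sum_v\sigma_{uv}^2P_v\mu_v=\sum_v\sigma_{uv}^2P_v\lambda_v\quad(u\in A).$$

These sums run over the weak neurons of layer $l$. Next, for each $u\in A$ whose fixed maximizing parent $v$ lies in layer $l$, add $\kappa$ to $\mu_v$. Select the neurons with $\mu_v>0$. There are at most $2|A|+1\le3|A|$ of them.

We claim that $|A|\le b^{L-l-1}$. This holds for $l=L-1$. If it holds for $l$, then after layer $l$ is added the count is at most $(4+200L\Lambda)b^{L-l-1}\le b^{L-l}$, which proves the claim.

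Let $U$ be the set of all selected neurons. Each layer contributes mass at most $3b^{L-l-1}\tau_l=3/(100L)$ to $U$. Therefore

$$\sum_{v\in U}\lambda_v\le\frac3{100},\qquad \sum_{v\in U}\mu_v\le2\Lambda+\kappa b^{L-1}\le3\Lambda.\tag{9}$$

By construction, every hub or selected neuron $u$ satisfies

$$P_u\le\sum_{i\text{ source}}\sigma_{ui}^2z_i^2+\sum_{v\in U}\sigma_{uv}^2\mu_vP_v.\tag{10}$$

**Step 2: enlarging their activations.** Define new values in increasing order of layers. Put $h'_u=h_u$ for $u\notin U$, and

$$R'_u=\sum_v\sigma_{uv}^2(h'_v)^2\ \text{ for all neurons }u,\qquad h'_u=\sqrt{(\lambda_u+\mu_u/b)\,R'_u}\ \text{ for }u\in U.$$

Induction and (7) give $R'_u\ge R_u$ for all $u$, and $h'_u\ge|a_u|\ge|h_u|$ for $u\in U$.

We also have

$$R'_u\ge b^{-l}P_u\quad\text{for every hub or selected neuron }u\text{ in layer }l.\tag{11}$$

Indeed, by induction each selected parent $v$ satisfies $(h'_v)^2\ge\mu_vR'_v/b\ge b^{-l}\mu_vP_v$, and (10) then gives (11).

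**Step 3: realizing the new values.** First multiply every edge leaving $v\in U$ by $h_v/h'_v\in[-1,1]$, reading $0/0$ as $1$. By (9), this change has cost at most $4\sum_{v\in U}\lambda_v\le0.12$. After it, a neuron $u$ whose parents carry the values $h'$ receives exactly $a_u$.

Next, define the desired shift

$$\Delta_u=\begin{cases}h'_u-a_u,&u\in U,\\ t_u-a_u,&u\text{ a hub},\\ 0,&\text{otherwise.}\end{cases}$$

Add $\sigma_{uv}\zeta_{uv}$ to each weight, where $\zeta_{uv}=\Delta_u\sigma_{uv}h'_v/R'_u$. This shifts the pre-activation of $u$ by $\Delta_u$ at cost $\Delta_u^2/R'_u$. If $R'_u=0$, then $\Delta_u=0$ by Step 2 and the hypothesis, and we add nothing.

By induction on the layer, the perturbed network has activations $h'$ and hub pre-activations $t_w$. For selected neurons this uses $\phi_u(t)=t$ for $t\ge0$.

A selected neuron has $|\Delta_u|\le2h'_u$, so its shift costs at most $4(\lambda_u+\mu_u/b)$. By (11), the shift of a hub costs at most $\kappa^2b^L=b^{-L}$. The second change therefore costs at most $0.12+(12\Lambda+1)/b\le0.18$. The sum of the two changes costs at most $2(0.12+0.18)<1$. ∎

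### B.4. Proposition 5.2

Let $\chi_v$ indicate that $v$ is kept. Define $\tilde h_v=\phi_v(\tilde a_v)$ for every weak $v$, whether kept or not. Then

$$\tilde a_u-a_u=\sum_{v\text{ weak}}\theta_{uv}\Big(\frac{\chi_v}{p_v}-1\Big)h_v+\sum_{v\text{ weak}}\theta_{uv}\frac{\chi_v}{p_v}(\tilde h_v-h_v).$$

The first sum has independent centered terms, and those with $p_v=1$ vanish. By (7) and (3), its variance is at most

$$\sum_v\frac{\lambda_{uv}\sigma_{uv}^2\,\lambda_vP_v}{T\lambda_v}\le\frac{\lambda_u}{T}\max_v\sigma_{uv}^2P_v\le\frac{\lambda_uP_u}{\kappa T}.$$

In the second sum, $\chi_v$ is independent of $\tilde h_v$, which depends only on lower layers. Since $\phi_v$ is $1$-Lipschitz, induction and Cauchy–Schwarz bound the expected absolute value of this sum by

$$\frac{l-1}{\sqrt{\kappa T}}\sum_v\sqrt{\lambda_{uv}}\,\sigma_{uv}\sqrt{\lambda_vP_v}\le(l-1)\sqrt{\frac{\lambda_uP_u}{\kappa T}}.$$

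Adding the two bounds completes the induction. ∎

### B.5. Proposition 6.1

Put

$$\gamma=\frac{\kappa}{2\sqrt s},\qquad T=sb^{5L},\qquad N=sb^{6L}.$$

Call a sampled network *accurate at $z$* if $|\tilde a_w(z)-a_w(z)|\le\gamma\sqrt{Z_w(z)}$ for every hub $w$.

**Step 1: accuracy at one point.** By Proposition 5.2, (8) and Markov's inequality, accuracy at a given $z$ fails with probability at most

$$b^{L-1}\cdot\frac{L\sqrt\Lambda}{\gamma\sqrt{\kappa T}}\le\frac1{128}.$$

Hubs with $Z_w(z)=0$ have zero error almost surely.

The expected number of kept neurons is at most $2\Lambda T\le N/128$. Whenever more than $N$ are kept, discard them all. We obtain a distribution on networks with at most $N$ weak neurons that is accurate at each $z$ with probability at least $63/64$.

**Step 2: accuracy at all points.** These networks fit into one template that depends only on $d,L,\Lambda$. It has $s$ hub positions and $N$ weak positions in each layer, and all forward edges. Unused positions have zero weights. A network is thus specified by at most $N^C$ real weights and slopes.

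For each $z$, the networks accurate at $z$ form a set of the form

$$\{\text{networks}:\ |\tilde a_w(z)-c_w|\le r_w\text{ for all }w\},$$

indexed by the real vector $(z,c,r)$. Introduce existentially quantified variables for the pre-activations and activations. Each relation $h=\max(a,\nu a)$ is a Boolean combination of polynomial conditions, so Fact A.1 bounds the VC dimension of these sets by $N^C$.

By Fact A.2(a), there is a list of at most $N^C$ networks such that, **for every $z$**, more than half of the list is accurate at $z$.

**Step 3: the separating set.** Let $E$ consist of the examples $(x,y)$ for which there are real numbers $(t_w)_w$ with $yt_o\le0$ such that, for $z=(x,(\phi_w(t_w))_w)$, more than half of the listed networks satisfy

$$(t_w-\tilde a_w(z))^2\le\gamma^2Z_w(z)\quad\text{for every hub }w.\tag{12}$$

Suppose that $(x,y)$ is misclassified. Take $t_w$ to be the true pre-activations. Then $a_w(z)=t_w$, so every network accurate at $z$ satisfies (12). Hence $(x,y)\in E$.

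Conversely, suppose that $(x,y)\in E$. Two strict majorities intersect, so some listed network satisfies (12) and is accurate at $z$. By (8),

$$|t_w-a_w(z)|\le2\gamma\sqrt{Z_w(z)}\le\kappa\sqrt{P_w(z)}\quad\text{for every hub }w.$$

Proposition 5.1 gives a perturbation of cost at most $1$ with output $t_o$. Hence $(x,y)$ is $\lambda$-unstable.

**Step 4: its complexity.** Let $\mathcal C$ contain all sets defined as in Step 3. The free parameters are the weights and slopes of the listed networks, the slopes of the hubs, and the coefficients of the quadratic forms $Z_w$. Further parameters indicate which of the $N^C$ list positions are used.

Membership is an existential formula with at most $N^C$ variables and polynomials, all of bounded degree. By Fact A.1, $\mathcal C$ has VC dimension at most $N^C$, which is at most $(d(2L\Lambda)^L)^C$ after enlarging $C$. The family depends only on $d,L,\Lambda$. ∎

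### B.6. Theorem 6.1

Take $\Lambda=\lceil9/(\alpha\rho^2)\rceil$, and apply Fact A.2(b) with $\alpha/3$ to the family $\mathcal C$ of Proposition 6.1. Suppose that its conclusion holds.

Given any network, choose $\lambda$ by Proposition 4.1 with $\alpha/3$, and then $E\in\mathcal C$ by Proposition 6.1. We have $\mathcal L_{\mathcal D}(\theta)\le\mathcal D(E)$, and the fraction of $\mathcal S$ in $E$ is at most $(1+\alpha/3)\mathcal L^\rho_{\mathcal S}(\theta)$. Since $(1+\alpha/3)^2\le1+\alpha$ and $2L\Lambda\le(2L/(\alpha\rho))^C$, bound (4) follows. ∎

### B.7. Theorem 7.1

Set

$$q=\lfloor\rho^{-1/30}\rfloor,\quad r=\Big\lfloor\frac{L-3}{10}\Big\rfloor,\quad D=128q,\quad \eta=\frac1{100D},\quad \beta=\frac1{256D^4}.$$

An input encodes an address in $\{1,\dots,q\}^r$ by $r$ one-hot vectors and a constant. For small enough $c$, we have $q\ge2$, $d=qr+1\le1/\rho$, and $|X|=q^r\ge\rho^{-cL}$.

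**Step 1: expanders.** For every $n$, there is a $D$-regular bipartite multigraph with $n$ vertices on each side in which every left set of size $k\le n/(64D^4)$ has at least $(D-2)k$ neighbors.

To see this, take $D$ independent random perfect matchings and expose the $Dk$ edges of a given set one at a time. Each edge hits an earlier endpoint with conditional probability at most $2Dk/n$. The probability that some set of size $k$ has $2k$ such repetitions is at most

$$\binom nk\binom{Dk}{2k}\Big(\frac{2Dk}n\Big)^{2k}\le\Big(\frac{e^3D^4k}{n}\Big)^k\le3^{-k}.$$

These probabilities sum to less than $1$.

In such a graph, at most $4k$ of the edges leaving a set of size $k\le n/(64D^4)$ share their right endpoint with another edge leaving that set.

**Step 2: reducing errors.** Encode $n$ message bits, placed on the left vertices, by appending one check bit for each right vertex. The check bit is the parity of the message bits on its $D$ edges.

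Each edge at a message position casts a *vote*: the parity of its check bit and the bits on the other $D-1$ edges of that check. In a codeword, every vote equals the message bit. In a corrupted word, call a vote *spoiled* if it reads a wrong position. Call a message position *lost* if at least $D/3$ of its votes are spoiled.

We claim that $k\le n/(128D^4)$ wrong positions cause at most $27k/D$ lost positions. This is clear for $k=0$.

For $k\ge1$, let $F$ be the set of lost positions, truncated to $k$ elements if there are more. Let $H$ be the union of $F$ and the wrong message positions, so $|H|\le2k$. The edge of a spoiled vote at $F$ either shares its check with another edge from $H$, or is the only edge from $H$ at a wrong check bit. There are at most $8k$ edges of the first kind and $k$ of the second. Hence $D|F|/3\le9k$, and $|F|\le27k/D<k$. No truncation took place, which proves the claim.

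**Step 3: storing the labels.** The level-$0$ word of a full address is its label, written as a bit. For $j\ge1$, the level-$j$ word of an address prefix of length $r-j$ is obtained by concatenating the level-$(j-1)$ words of its $q$ extensions and encoding the result. It has length $n_j=2q\,n_{j-1}$. The level-$r$ word does not depend on the input.

**Step 4: gates.** Consider a threshold gate $[\sum_iw_iz_i\ge t]$ with integer coefficients, $\sum_i|w_i|\le D$ and $|t|\le D$. Implement it in two layers as

$$\mathrm{ReLU}\Big(1-\mathrm{ReLU}\Big(4t-2-4\sum_iw_iz_i\Big)\Big).$$

Call an edge *sound* if $|\varepsilon_e|\le\eta$. If all edges of the gate are sound, its output lies in $[0,1+\eta]$, however large its inputs are.

If the inputs also lie in $[0,1+\eta]$, the perturbation moves the inner pre-activation by at most $11D\eta=0.11$. The output is then within $\eta$ of $1$ when $\sum_iw_iz_i\ge t-1/8$, and is $0$ when $\sum_iw_iz_i\le t-7/8$. In particular, inputs within $\eta$ of bits give an output within $\eta$ of the correct bit.

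**Step 5: the network.** The first gate layer writes the level-$r$ word using constant gates. Each of $r$ stages then converts the level-$j$ word of the current prefix into the level-$(j-1)$ word of the next prefix.

Every output position of a stage has its own *gadget*, which works as follows.

1. For the corresponding message position in each of the $q$ blocks, it computes all $D$ votes. A parity takes two gate layers: the gates $G_k=[\text{sum}\ge k]$ for $1\le k\le D$, followed by $[\sum_k(-1)^{k+1}G_k\ge1]$.
2. It takes the majority of each set of votes, with threshold $D/2$.
3. It takes the AND of each majority with the address bit of that block, and then the OR over blocks.

A gadget has five gate layers and $O(D^4)$ edges. We also count each initial constant gate as a gadget. Address bits are copied through the layers by gates $[z\ge1]$. The output is the level-$0$ bit minus $1/2$. The depth is $2+10r+1\le L$.

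**Step 6: flatness.** Under any $\rho$-perturbation, an edge is unsound with probability at most $\rho^2/\eta^2$. A gadget therefore contains an unsound edge with probability $O(D^6\rho^2)$.

Consider the event that all copying and output edges are sound, and that at every level at most a $\beta/2$ fraction of the gadgets contain an unsound edge. By Markov's inequality and a union bound, this event fails with probability at most

$$CL^2q^{10}\rho^2\le\sqrt\rho.$$

Work on this event. Call a position wrong if its value is not within $\eta$ of the correct bit. We show that level $j$ has at most $\beta n_j$ wrong positions, for every address. This holds for $j=r$.

Suppose it holds for $j$. The message length is $n_j/2$, so Step 2 applies and gives at most $27\beta n_j/D\le\beta n_{j-1}/2$ lost positions. In a gadget with only sound edges, unspoiled votes are correct to within $\eta$, and spoiled votes lie in $[0,1+\eta]$. By Step 4, the gadget is correct unless one of its $q$ positions is lost. Each lost position belongs to one gadget, so level $j-1$ has at most $\beta n_{j-1}$ wrong positions.

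Since $\beta n_0<1$, the final bit is correct and the output has the correct sign. The event depends only on $\varepsilon$ and guarantees correctness at all addresses. Thus $\mathcal L^\rho_{\mathcal S}(\theta)\le\sqrt\rho$ for every sample. Taking $\varepsilon=0$ shows that the network realizes the labeling. ∎

### B.8. Proposition 8.1

Let $B$ be the set of points at Hamming distance greater than $n/4$ from every training input. Hoeffding's inequality gives $\Pr[x\in B]\ge1-me^{-n/8}$. If $B$ is empty, the constant network $1$ suffices. Otherwise apply Fact A.3 to $B$.

For a binary vector $p$, define the affine function

$$\mathrm{dist}(z,p)=\sum_{i:p_i=0}z_i+\sum_{i:p_i=1}(1-z_i).$$

The four layers are as follows.

1. For each $p\in B$, a unit $g_p=\mathrm{ReLU}(1-\mathrm{dist}(x,p))$.
2. For each proof position $i$, a unit $\pi_i=\mathrm{ReLU}\big(1-\sum_{p:\,\pi^p_i=0}g_p\big)$.
3. For each test and each pattern $p$ that it accepts, a unit $\mathrm{ReLU}(1-4\,\mathrm{dist}(z,p))$, where $z$ lists the coordinates of $(x,\pi)$ read by the test.
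4. The output, equal to $3/4$ minus the average over tests of the sum of their layer-3 units.

For $x\in B$, the second layer equals $\pi^x$ and every test contributes $1$. The output is $-1/4$, which gives the bound on the test error.

Now let $x$ be a training input, and apply a $\rho$-perturbation with $|\varepsilon_e|\le1$. No weight changes sign. Hence each $\pi_i$ lies between $0$ and its perturbed bias, which is at most $2$. Every test therefore contributes at most an absolute constant.

Fix a small absolute constant $\eta>0$. Call a test *intact* if $|\varepsilon_e|\le\eta$ on the biases of the proof units that it reads, and on all edges into and out of its layer-3 units. This involves a bounded number of edges, so each test fails to be intact with probability $O(\rho^2)$.

Round the perturbed $\pi$ to a nearest binary vector. In an intact test, a unit whose pattern disagrees with the rounded values has pre-activation at most $-1+O(Q\eta)<0$. For small enough $\eta$, an intact test thus contributes $0$ if it rejects the rounded proof, and at most $1.1$ if it accepts. Since $x$ has distance greater than $n/4$ from $B$, at most half of the tests accept.

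By Markov's inequality, with probability $1-O(\rho^2)$, the tests that are not intact add at most $0.1$ to the average and the output bias is at least $0.7$. The output is then at least $0.7-0.55-0.1>0$. Hence $\bar{\mathcal L}^\rho_{\mathcal S}(\theta)\le C\rho^2$. ∎
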